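\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\epsilon}
\newcommand{\beps}{\bar\epsilon}

\title{Exact Regret for Infinite-Armed Bandits via Lenient Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the infinite-armed bandit problem with Bernoulli or Gaussian rewards, where the means are drawn from a reservoir with a positive density at its largest value $\mu^*$. When an arm of mean $\mu^*$ has variance $\sigma^2>0$, the optimal regret was only known to lie between $\sqrt T$ and $\sqrt T\ln^2T$. We show that it is $c\,\sigma\sqrt{T\ln T\ln\ln T}$ to leading order, and we determine $c$. It equals $\sqrt2$ when the agent knows both $T$ and $\mu^*$, $2$ when it knows one of them, and $2\sqrt2$ when it knows neither. The lower bounds come from bounding the lenient regret at every leniency level and integrating over the levels. They are matched by a KL-UCB algorithm with iterated-logarithm exploration. Finally, the same argument proves a conjecture of Bonald and Prouti\`ere: for Bernoulli arms with uniform means and an unknown horizon, the regret $2\sqrt T$ is optimal.
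\end{abstract}

\section{Introduction}

In an infinite-armed bandit problem, an agent has an unlimited supply of arms, whose means are drawn independently from a reservoir distribution \citep{berry}. In each round, it either replays an arm or opens a new one, and its regret is measured against the largest mean $\mu^*$ in the reservoir. The basic case is a reservoir with a positive density at $\mu^*$, such as a uniform distribution. There, the regret after $T$ rounds is $\sqrt T$ up to logarithmic factors, but two questions have remained open.

\textbf{What is the rate when good arms are noisy?} For Bernoulli arms with means uniform on $[0,1]$, the optimal regret is asymptotically $\sqrt{2T}$ \citep{berry,bonald}. This relies on good arms being almost deterministic, so that one failure exposes a bad arm. If the means are uniform on $[0,0.9]$, or if the rewards are Gaussian, the best bounds are $\Omega(\sqrt T)$ and $O(\sqrt T\ln^2T)$ \citep{wang,bayati}.

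\textbf{What does missing information cost?} The $\sqrt{2T}$ algorithm knows both $T$ and $\mu^*$. Without $T$, the algorithm of \citet{bonald} gets arbitrarily close to $2\sqrt T$, and they conjectured that this constant is optimal. To our knowledge, no lower bound reflects the cost of not knowing $\mu^*$.

In this work, we answer both questions using the \emph{lenient regret} of \citet{merlis}, which counts only the rounds whose gap exceeds some $\eps$. They observed that the standard regret is the integral of the lenient regret over $\eps$. They also showed that the lenient regret is governed by a problem whose best mean is raised by $\eps$, and that it drops sharply when a known upper limit on the means rules this problem out.

The same dichotomy determines the regret with infinitely many arms. Suppose that an agent spent regret $C$ on testing arms, and let $H=\sigma^2\ln T\ln\ln T$, where $\sigma^2$ is the reward variance at $\mu^*$. We show that it still lacks an $\eps$-optimal arm with probability at least about $1-\eps C/H$. If it cannot rule out a reservoir that reaches $\mu^*+\eps$, this becomes $e^{-\eps C/H}$. Integrating over $\eps$ leads to the constants in Table~\ref{tab}, and we give an algorithm that attains all four. In particular, neither of the previous bounds has the right order.

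\begin{table}[h]
\centering
\caption{The optimal value of $\limsup_T R(T)/(\sigma\sqrt{T\ln T\ln\ln T})$, by Theorems~\ref{thm:lower} and~\ref{thm:upper}.}
\label{tab}
\begin{tabular}{lcc}
\toprule
 & $T$ known & $T$ unknown\\
\midrule
$\mu^*$ known & $\sqrt2$ & $2$\\
$\mu^*$ unknown & $2$ & $2\sqrt2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
Exact constants for a known horizon were obtained by \citet{berry} and \citet{bonald} for Bernoulli arms, and by \citet{chan} for more general rewards. In all three works, $\mu^*$ is the largest possible \emph{reward}, so the noise vanishes at the top of the reservoir. \citet{wang} removed this assumption, at the price of a logarithmic gap. The same gap appears in \citep{bayati} for the Bayesian problem with $K\ge\sqrt T$ arms, and Corollary~\ref{cor} closes it for our models. Other works study pure exploration \citep{carpentier,gong} or reservoirs with an atom at $\mu^*$ \citep{heide}.

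Our algorithm is assembled from known parts. Comparing a confidence bound to a target is due to \citet{chan}, following the targets of \citet{bonald}. Running UCB on a fixed or growing set of arms is due to \citet{wang}, who already allowed exploration of order $\ln\ln t$. The index and its peeling analysis follow \citet{garivier} (see also \citealp{jamieson}), and \citet{carpentier} also estimate the reservoir from a preliminary sample. What is new in the upper bound is the tuning and an analysis that is tight to leading order.

The iterated logarithm in our lower bound is related to the one that \citet{farrell} found for sequential tests, which \citet{chen} showed to be present at most scales of the gap. We need a version that has the exact constant, is averaged over the reservoir, and covers tests that discard almost all good arms.

\section{Setting}
The arms are $a=1,2,\dots$, and their means $\mu_a$ are i.i.d.\ from a reservoir $\nu$ on $[0,1]$. Given the means, all rewards are independent, and either all arms are $\mathrm{Bernoulli}(\mu_a)$ or all are $\mathcal N(\mu_a,1)$. We write $V(\mu)$ for the reward variance, $d(p,q)$ for the KL-divergence between the rewards with means $p$ and $q$, and $P_\mu,E_\mu$ for the law and expectation of an i.i.d.\ reward sequence with mean $\mu$. The average of the first $k$ rewards of arm $a$ is $\hat\mu_{a,k}$.

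Let $\mu^*$ be the maximum of the support of $\nu$, let $\Delta_a=\mu^*-\mu_a$, and let $G(\eps)=\Pr\{\Delta_a\le\eps\}$. We assume throughout that
\[
\lim_{\eps\downarrow0}G(\eps)/\eps=\alpha\in(0,\infty).
\]
Hence, there is $\rho\ge1$ with $\eps/\rho\le G(\eps)\le\rho\eps$ on $[0,1]$, and $\E[\Delta_a]\ge1/(2\rho)$. We set $\sigma^2=V(\mu^*)$, which is positive unless the arms are Bernoulli and $\mu^*=1$.

At round $t$, the agent plays an arm $a_t$, which is either open already or is the next unopened arm. It may randomize. After round $t$, there are $M_t$ open arms and arm $a$ has been played $N_a(t)$ times. An \emph{anytime} strategy does not depend on the horizon $T$, while a \emph{fixed-horizon} strategy may. Finally, we define
\[
\Lambda_T=\ln T\ln\ln T,\qquad r(T)=\sigma\sqrt{T\Lambda_T},
\]
with the convention $\Lambda_T=\Lambda_{16}$ for $T<16$.

\subsection{Regret and Lenient Regret}
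The regret is $R(T)=\E[\sum_{t\le T}\Delta_{a_t}]$, where the expectation is also over the means. Whether an arm is opened by round $T$ is independent of its mean, so
\begin{equation}\label{eq:open}
\E[M_T]\le2\rho R(T).
\end{equation}
The lenient regret at level $\eps$ is $R_\eps(T)=\sum_{t\le T}\Pr\{\Delta_{a_t}>\eps\}$, and $R(T)=\int_0^1R_\eps(T)\,d\eps$ \citep{merlis}. We apply this identity only to arms that have already been tested.

\begin{definition}
Fix an integer $s\ge1$. An arm is \emph{screened} once it has been played $s$ times. With $\tau_a(t)=\min\{N_a(t),s\}$, the \emph{screening cost} is $C(t)=\sum_a\E[\Delta_a\tau_a(t)]$. We denote by $D_t$ the smallest gap of a screened arm after round $t$, with $D_t=\infty$ if there is none.
\end{definition}

\begin{claim}\label{claim}
For any strategy, any $s\ge1$ and any $\beps\in(0,1]$,
\[
(1+3\rho^2\beps\sqrt s)\,R(T)\ge C(T)+\sum_{t=1}^T\int_0^{\beps}\Pr\{D_t\ge\eps\}\,d\eps .
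\]
\end{claim}
See Appendix~\ref{app:claim} for the proof.

\section{Lower Bounds}
To express that $\mu^*$ is unknown, we use the uniform reservoirs $\nu_\theta$ on $[0,\theta]$, and mark quantities under $\nu_\theta$ by a subscript.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(i)] Assume that $\sigma>0$. Every fixed-horizon strategy has $\liminf_TR(T)/r(T)\ge\sqrt2$, and every anytime strategy has $\limsup_TR(T)/r(T)\ge2$, even if they know $\nu$.
\item[(ii)] Consider a strategy that does not depend on $\theta$. For almost every $\theta\in(0,1)$, the value of $\limsup_TR_\theta(T)/r_\theta(T)$ is at least $2$ if the strategy is fixed-horizon, and at least $2\sqrt2$ if it is anytime.
\end{enumerate}
\end{theorem}
The exceptional set in (ii) is unavoidable, since a strategy may guess $\theta$. The next theorem covers the case $\sigma=0$. For the uniform reservoir, where $\alpha=1$, it proves the conjecture of \citet{bonald}.

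\begin{theorem}\label{thm:bp}
For Bernoulli arms with $\mu^*=1$, every anytime strategy has $\limsup_TR(T)/\sqrt{T/\alpha}\ge2$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}, from two ingredients. The first says that a test that lets good arms through must spend regret on typical arms. Call $\kappa>0$ a \emph{price} for $(\nu,s,\beps)$ if
\begin{equation}\label{eq:price}
\int(\mu^*-\mu)E_\mu[\tau]\,\nu(d\mu)\ge\kappa\,P_x\{\tau=s\}
\end{equation}
for every stopping time $\tau\in\{1,\dots,s\}$ of a reward sequence and every mean $x$ of the reward family with $|x-\mu^*|\le\beps$. Note that $x$ may exceed $\mu^*$.

\begin{proposition}\label{prop}
Let $s\to\infty$.
\begin{enumerate}
\item[(i)] If $\sigma>0$ and $\beps\le s^{-1/2}$, there is a price $\kappa=(1-o(1))\alpha\sigma^2\Lambda_s$. For the reservoirs $\nu_\theta$, the $o(1)$ term is uniform over compact subsets of $(0,1)$.
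\item[(ii)] For Bernoulli arms with $\mu^*=1$ and $s\beps\to0$, there is a price $\kappa=1-o(1)$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:prop}. The second ingredient, proved in Appendix~\ref{app:lenient}, turns a price into a lower bound at each leniency level.

\begin{lemma}\label{lem:lenient}
Let $0<\eps\le\beps$.
\begin{enumerate}
\item[(i)] If $\kappa$ is a price for $(\nu,s,\beps)$, then $\Pr\{D_t\ge\eps\}\ge1-G(\eps)C(t)/\kappa$.
\item[(ii)] For every compact subset of $(0,1)$ there is $B<\infty$ such that the following holds for all $\theta$ in it, all $s\ge B$ and all $\beps\le s^{-1/2}$. If $\kappa$ is a price for $(\nu_\theta,s,\beps)$ and the same strategy is run on $\nu_\theta$ and $\nu_{\theta+\eps}$, then
\[
\Pr\nolimits_{\theta+\eps}\{D_t\ge\eps\}\ge\exp\Big(-\frac{\eps\,C_\theta(t)}{\theta\kappa}-B\eps^2\sqrt s\,R_\theta(t)\Big).
\]
\end{enumerate}
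\end{lemma}

Informally, with $H=\kappa/\alpha$, the two bounds integrate to $b/C(t)$, where $b=H/2$ in (i) and $b=H$ in (ii). By Claim~\ref{claim}, the regret is then roughly at least $C(T)+\sum_tb/C(t)$. An agent that knows $T$ screens at the start and pays $2\sqrt{bT}$. An anytime agent has to spread the screening over time and pays $2\sqrt{2bT}$. The density $\alpha$ cancels, because a reservoir with more good arms also has more nearly good arms, and these are the expensive ones to reject.

\section{KL-UCB for Infinitely Many Arms}
We now assume that $\sigma>0$. Let $f(y)=\ln\ln y+3\ln\ln\ln y$ for $y\ge16$ and $f(y)=f(16)$ for $y<16$. The index of arm $a$ after $k$ plays is
\[
U_{a,k}=\sup\{q:\ k\,d(\hat\mu_{a,k},q)\le f(a+k)\},\qquad U_{a,0}=\infty .
\]
Algorithm~\ref{alg} plays the open arm with the largest index, unless it decides to open a new arm. If $\mu^*$ is known, it is content with any arm that may be $\eps_t$-optimal. Otherwise, it keeps a quota of $m_t$ open arms. The parameters are
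\begin{align*}
&\text{fixed-horizon:}&\eps_t&=\sigma\sqrt{2\Lambda_T/T},&m_t&=\hat\chi^{-1}\sqrt{T/\Lambda_T},\\
&\text{anytime:}&\eps_t&=\sigma\sqrt{\Lambda_t/t},&m_t&=\hat\chi^{-1}\sqrt{2t/\Lambda_t},
\end{align*}
where $\hat\chi$ is the latest estimate of $\alpha\sigma$. In both rows, $\eps_t$ is nonincreasing.

\begin{algorithm}[h]
\caption{KL-UCB with a target or a quota}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\If{$\mu^*$ is known and every open arm has index below $\mu^*-\eps_t$}
\State Open a new arm and play it
\ElsIf{$\mu^*$ is unknown and fewer than $m_t$ arms are open}
\State Open a new arm and play it
\Else
\State Play an open arm that maximizes $U_{a,N_a(t-1)}$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

When $\mu^*$ is unknown, the estimate comes from a \emph{pilot} of size $k$, which opens $k$ extra arms and plays each of them $k^2$ times. Let $\hat\mu^*$ be the largest of their empirical means, and let $S$ be the number of empirical means that are at least $\hat\mu^*-k^{-1/2}$. The pilot returns $\hat\chi=S\sqrt{V(\hat\mu^*)/k}$, or $1$ if this value is zero. The fixed-horizon version starts with one pilot of size $\lceil T^{1/8}\rceil$. The anytime version runs a pilot of size $\lceil t^{1/8}\rceil$ before every round $t=2^j$, $j\ge0$. Pilot arms are never played again, so we regard them as an independent supply and exclude the pilots from the numbering of arms and rounds. They add $O(T^{3/8})$ to the regret.

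\begin{theorem}\label{thm:upper}
For every reservoir with $\sigma>0$, each of the four versions of Algorithm~\ref{alg} satisfies $\limsup_TR(T)/r(T)\le c$, where $c$ is the corresponding entry of Table~\ref{tab}.
\end{theorem}

The versions with a quota know nothing about $\nu$, and those with a target only know $\mu^*$.

\textbf{Finitely many arms:} In the many-armed problem of \citet{bayati}, there are $K\ge\sqrt T$ arms from a known prior $\nu$, the horizon is known, and the Bayesian regret is measured against the best of the $K$ arms. In Appendix~\ref{app:cor}, we deduce the following.

\begin{corollary}\label{cor}
If $\sigma>0$, the optimal Bayesian regret with $K\ge\sqrt T$ arms is $(1+o(1))\,\sigma\sqrt{2T\ln T\ln\ln T}$.
\end{corollary}

\subsection{Regret Analysis}\label{sec:analysis}
We now prove Theorem~\ref{thm:upper}, using three lemmas whose proofs are in Appendix~\ref{app:upper}. Fix $\eta,\gamma\in(0,1/4)$. Let $\W$ be the set of rounds in $(\sqrt T,T]$ for the fixed-horizon versions, and in $(\gamma T,T]$ for the anytime versions. All $o(1)$ terms are as $T\to\infty$, uniformly in $t\in\W$. We will show that
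\begin{equation}\label{eq:window}
\sum_{t\in\W}\E[\Delta_{a_t}]\le(c+O(\eta)+o(1))\,r(T),
\end{equation}
with an absolute constant in $O(\eta)$. For a fixed horizon, this suffices because the other rounds cost at most $\sqrt T$. For the anytime versions, \eqref{eq:window} bounds $R(T)-R(\lfloor\gamma T\rfloor)$. Iterating it with $r(\lfloor\gamma T\rfloor)\le\sqrt\gamma\,r(T)$ gives $\limsup_TR(T)/r(T)\le(c+O(\eta))/(1-\sqrt\gamma)$, and we let $\eta,\gamma\to0$.

Call arm $a$ \emph{optimistic} if $U_{a,k}\ge\mu_a$ for all $k$.
\begin{lemma}\label{lem:opt}
There is a nonincreasing sequence $\delta_a\to0$ such that $\Pr\{a\text{ is not optimistic}\mid\mu_a\}\le\delta_a$.
\end{lemma}

In each case below, we choose leniency levels $Z_t\in[0,1]$, possibly random, such that
\begin{equation}\label{eq:level}
U_{a_t,N_{a_t}(t-1)}\ge\mu^*-Z_t\qquad\text{whenever }t\in\W\text{ and }Z_t<1 .
\end{equation}
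With $\bar z=T^{-1/2}\ln^2T$, the left side of \eqref{eq:window} is at most
\[
\underbrace{\E\sum_{t\in\W}\Delta_{a_t}\Ind{\Delta_{a_t}>(1+\eta)Z_t,\ Z_t\le\bar z}}_{(A)}
+\underbrace{\E\sum_{t\in\W}\Delta_{a_t}\Ind{\Delta_{a_t}\le(1+\eta)Z_t}}_{(B)}
+\underbrace{\sum_{t\in\W}\Pr\{Z_t>\bar z\}}_{(C)}.
\]
Term $(A)$ is a lenient regret, and its cost per arm matches the price in Proposition~\ref{prop}.

\begin{lemma}\label{lem:cost}
There are i.i.d.\ variables $Y_a\ge0$, each a function of the mean and rewards of arm $a$, with $\E[Y_a]\le(1+o(1))\alpha\sigma^2\Lambda_T$, such that under \eqref{eq:level} the sum in $(A)$ is at most $\sqrt T+\sum_{a\le M_T}Y_a$.
\end{lemma}

\paragraph{\underline{First case:}} $\mu^*$ is known.

Take $Z_t=\eps_t$. Then \eqref{eq:level} holds, and $(C)=0$ for large $T$. Let $I_t$ be the first optimistic arm with gap at most $\eps_t$. Once it is open, no other arm is opened up to round $t$, so $M_t\le I_t$. With $a_0=\lceil T^{1/4}\rceil$, Lemma~\ref{lem:opt} gives
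\[
\E[I_T]\le a_0+\frac1{(1-\delta_{a_0})G(\eps_T)}=\frac{1+o(1)}{\alpha\eps_T}.
\]
The event $\{I_T\ge a\}$ is independent of $Y_a$. Hence $(A)\le\sqrt T+\E[I_T]\E[Y_1]\le(1+o(1))\sigma^2\Lambda_T/\eps_T$.

For $(B)$, let $F_t$ be the first arm with gap at most $(1+\eta)\eps_t$. If $F_t=I_t$, no other open arm has such a gap. The $t^{th}$ summand is therefore at most $\Delta_{F_t}+(1+\eta)\eps_t\Ind{F_t\ne I_t}$. The law of $\Delta_{F_t}$ is $G$ conditioned on $[0,(1+\eta)\eps_t]$, so $\E[\Delta_{F_t}]=(\frac12+o(1))(1+\eta)\eps_t$ and
\[
\Pr\{F_t\ne I_t\}\le\Pr\{F_t\le a_0\}+\delta_{a_0}+\Pr\{\Delta_{F_t}>\eps_t\}\le\eta+o(1).
\]
Combining the two terms,
\[
(A)+(B)\le(1+O(\eta)+o(1))\Big(\frac{\sigma^2\Lambda_T}{\eps_T}+\frac12\sum_{t\le T}\eps_t\Big).
\]
The last factor equals $\sqrt2\,r(T)$ for a fixed horizon and is at most $2r(T)$ for the anytime version.

\paragraph{\underline{Second case:}} $\mu^*$ is unknown.

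\begin{lemma}\label{lem:pilot}
For every $\eta>0$, a pilot of size $k$ has $|\alpha\sigma/\hat\chi-1|\le\eta$ with probability $1-\exp(-\Omega(k^{1/3}))$.
\end{lemma}
Let $m^*_t$ be the quota with $\hat\chi$ replaced by $\alpha\sigma$. By the lemma, with probability $1-o(1/T)$ we have $|m_t/m_t^*-1|\le\eta$ for all $t\in[T^{1/4},T]$. The complement costs $o(1)$ regret, so we condition on pilot outcomes with this property. Then $M_T\le(1+\eta)m_T^*+1$ for large $T$, and
\[
(A)\le(1+\eta+o(1))\,m_T^*\alpha\sigma^2\Lambda_T .
\]
For $t\in\W$, let $n_t=\lfloor(1-2\eta)m_t^*\rfloor$, which is of order $\sqrt{T/\Lambda_T}$. For large $T$, the quota is at least $n_t$ in each of the $n_t$ rounds before $t$, so arms $1,\dots,n_t$ are open before round $t$. Let $Z_t$ be the smallest gap of an optimistic arm among them, or $1$ if there is none. Then \eqref{eq:level} holds, and for $\eps<1$,
\begin{equation}\label{eq:Z}
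\Pr\{Z_t>\eps\}\le\prod_{a\le n_t}\big(1-(1-\delta_a)G(\eps)\big)\le\exp\big(-(1-o(1))\,n_tG(\eps)\big).
\end{equation}
Since $n_t\bar z/\ln T\to\infty$, we get $(C)=o(1)$. Next, integrate \eqref{eq:Z} with the substitution $\eps=y/n_t$. Dominated convergence, which applies because $G(\eps)\ge\eps/\rho$, gives $\E[Z_t]\le(1+o(1))/(\alpha n_t)$. As $(B)\le(1+\eta)\sum_{t\in\W}\E[Z_t]$,
\[
(A)+(B)+(C)\le(1+O(\eta)+o(1))\Big(m_T^*\alpha\sigma^2\Lambda_T+\sum_{t\le T}\frac1{\alpha m_t^*}\Big).
\]
The last factor equals $2r(T)$ for a fixed horizon and is at most $2\sqrt2\,r(T)$ for the anytime version. This proves \eqref{eq:window} and Theorem~\ref{thm:upper}.\qed

\section{Summary and Future Work}
We determined the leading term of the regret for Bernoulli and Gaussian infinite-armed bandits whose best arms are noisy and whose reservoir has a positive density at the top. Not knowing the horizon costs a factor of $\sqrt2$, and so does not knowing the best mean. The first factor also applies in the classical Bernoulli problem, as Bonald and Prouti\`ere conjectured.

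Our results are asymptotic, and the error terms in the proofs decay slowly, so they do not predict the best tuning at practical horizons. We also did not treat reservoirs with $G(\eps)$ of order $\eps^\beta$ for $\beta\ne1$. For these, the price \eqref{eq:price} is no longer spread over many scales of the gap, and we expect the constants to come from optimal stopping problems.

\appendix

\section{Useful Results for the Analysis}
In both reward families, $V\le1$ and the centered rewards are $1$-sub-Gaussian. The following identities are direct calculations.

\begin{fact}\label{fact:lr}
We have $d(p,q)=\int_p^q\frac{y-p}{V(y)}dy$. For a single reward $X$, and with $h=\int_x^\mu\frac{dy}{V(y)}$,
\[
\ln\frac{dP_\mu}{dP_x}(X)=h(X-x)-d(x,\mu)=h(X-\mu)+d(\mu,x),\qquad E_x\Big[\Big(\frac{dP_\mu}{dP_x}(X)\Big)^2\Big]\le e^{(\mu-x)^2/V(x)}.
\]
\end{fact}

\begin{fact}\label{fact:max}
For any $k_0,y>0$, the running means satisfy $P_\mu\{\exists k\ge k_0:\hat\mu_k<\mu,\ d(\hat\mu_k,\mu)>y\}\le e^{-k_0y}$.
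\end{fact}
Indeed, if the event is nonempty, there is $x<\mu$ with $d(x,\mu)=y$. On the event, the martingale $dP_x/dP_\mu$ reaches $e^{k_0y}$, and Ville's inequality applies.

\begin{fact}\label{fact:G}
For $0<u<v\le1$, we have $\int_{(u,v]}dG(\Delta)/\Delta\le\rho(1+\ln(v/u))$. If $v\to0$ and $v/u\to\infty$, the integral equals $(\alpha+o(1))\ln(v/u)$.
\end{fact}
This holds since the integral equals $G(v)/v-G(u)/u+\int_u^vG(y)y^{-2}dy$.

\section{Proof of Theorems~\ref{thm:lower} and~\ref{thm:bp}}\label{app:lower}
Fix $\gamma\in(0,e^{-2})$, let $n\to\infty$, and set $\beps=n^{-1/2}\ln n$. For Theorem~\ref{thm:lower} take $s=\lfloor n/\ln^8n\rfloor$, and for Theorem~\ref{thm:bp} take $s=\lfloor n^{1/4}\rfloor$. In both cases, $\beps\sqrt s\to0$ and Proposition~\ref{prop} applies. Fixed-horizon strategies are run with horizon $n$. We first show that, uniformly over $t\le n$ and $\lambda\in[\frac1{2n},\frac1{\gamma n}]$,
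\begin{equation}\label{eq:tangent}
\int_0^{\beps}\Pr\{D_t\ge\eps\}\,d\eps\ge(2-o(1))\sqrt{b\lambda}-\lambda C(t),
\end{equation}
for a value $b$ that depends on the case.

\paragraph{Known reservoir.} Let $H=\sigma^2\Lambda_n$ for Theorem~\ref{thm:lower}(i), and $H=1/\alpha$ for Theorem~\ref{thm:bp}. By Proposition~\ref{prop}, there is $H'=(1-o(1))H$ such that $G(\eps)/\kappa\le\eps/H'$ for all $\eps\le\beps$. Put $z=\sqrt{2H'\lambda}$, which is $o(\beps)$. Integrating Lemma~\ref{lem:lenient}(i) over $(0,z]$ gives the lower bound $z-\lambda C(t)$. This is \eqref{eq:tangent} with $b=H/2$.

\paragraph{Unknown reservoir.} As in classical superefficiency arguments, suppose that Theorem~\ref{thm:lower}(ii) fails on a set of positive measure. Then there are a constant $c$ below the claimed one, an integer $T_1$, and a set $\Theta$ of positive measure such that $R_\theta(T)\le c\,r_\theta(T)$ for all $\theta\in\Theta$ and $T\ge T_1$. Intersect $\Theta$ with a short compact subinterval of $(0,1)$ and increase $c$ slightly. With $H=\Lambda_n\inf_{\theta\in\Theta}V(\theta)$, we may then assume that
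\begin{equation}\label{eq:contra}
R_\theta(T)\le c\sqrt{HT}\qquad\text{for all }\theta\in\Theta\text{ and }T_1\le T\le n .
\end{equation}
In this case, $R$, $C$ and $\Pr$ without a subscript denote averages over a uniform $\theta\in\Theta$. Claim~\ref{claim} holds for these averages, with a common $\rho$.

By Proposition~\ref{prop}, the prices satisfy $\theta\kappa\ge H'$ on $\Theta$, for some $H'=(1-o(1))H$. By \eqref{eq:contra}, $\beps^2\sqrt s\,R_\theta(n)=o(1)$ uniformly on $\Theta$. Put $z=\sqrt{H'\lambda}$. Lemma~\ref{lem:lenient}(ii) and the tangent to $e^{-y}$ at $y=\eps/z$ give, for $\theta\in\Theta$ and $\eps\le\beps$,
\[
\Pr\nolimits_{\theta+\eps}\{D_t\ge\eps\}\ge(1-o(1))e^{-\eps C_\theta(t)/H'}\ge(1-o(1))\Big(1+\frac\eps z\Big)e^{-\eps/z}-\frac{\eps C_\theta(t)}{H'}e^{-\eps/z}.
\]
We integrate over $\theta\in\Theta\cap(\Theta-\eps)$. By the continuity of translations in $L^1$, this set has measure $(1-o(1))|\Theta|$, uniformly in $\eps\le\beps$. Therefore,
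\[
\Pr\{D_t\ge\eps\}\ge(1-o(1))\Big(1+\frac\eps z\Big)e^{-\eps/z}-\frac{\eps C(t)}{H'}e^{-\eps/z}.
\]
Since $z=o(\beps)$, the integral over $(0,\beps]$ is at least $(2-o(1))z-z^2C(t)/H'$. This is \eqref{eq:tangent} with $b=H$.

\paragraph{Fixed-horizon strategies.} Apply Claim~\ref{claim} at $T=n$, and \eqref{eq:tangent} with $\lambda=1/n$. As $C(t)\le C(n)$, we get $R(n)\ge(2-o(1))\sqrt{bn}$. For $b=H/2$, this is the first bound of Theorem~\ref{thm:lower}(i). For $b=H$, it contradicts \eqref{eq:contra} with $c<2$.

\paragraph{Anytime strategies.} Let $n_0=\lceil\gamma n\rceil$ and $n_0\le T\le n$. In Claim~\ref{claim}, keep the rounds $n_0\le t<T$ and use \eqref{eq:tangent} with $\lambda=1/(2t)$:
\[
(1+o(1))R(T)\ge(1-o(1))\,2\sqrt{2b}\,\big(\sqrt T-\sqrt{n_0}\big)+C(T)-\sum_{t=n_0}^{T-1}\frac{C(t)}{2t}.
\]
Multiply by $T^{-3/2}$ and sum over $T$. Since $\sum_{T>t}T^{-3/2}\le2t^{-1/2}$, every $C(t)$ has a nonnegative total coefficient, and we can drop it. Thus,
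\[
\sum_{T=n_0}^nT^{-3/2}R(T)\ge(1-o(1))\,2\sqrt{2b}\,\big(\ln(1/\gamma)-2\big).
\]
If one of the anytime bounds fails, then for some $c$ below the claimed constant and all large $n$, we have $R(T)\le c\sqrt{HT}$ on $[n_0,n]$. The left side is then at most $(1+o(1))\,c\sqrt H\ln(1/\gamma)$. Letting $n\to\infty$ and then $\gamma\to0$ gives $c\ge2\sqrt{2b/H}$. This equals $2$ for a known reservoir and $2\sqrt2$ for an unknown one, which is a contradiction in every case.\qed

\subsection{Proof of Claim~\ref{claim}}\label{app:claim}
The difference $R(T)-C(T)$ is the regret of the rounds with $N_{a_t}(t)>s$, and in these rounds $\Delta_{a_t}\ge D_t$. Writing this regret as an integral over leniency levels,
\[
R(T)-C(T)\ge\sum_{t\le T}\int_0^{\beps}\Pr\{D_t\ge\eps,\ N_{a_t}(t)>s\}\,d\eps\ge\sum_{t\le T}\int_0^{\beps}\Pr\{D_t\ge\eps\}\,d\eps-\beps\sum_a\E[\tau_a(T)].
\]
Arms with a gap above $s^{-1/2}$ contribute at most $\sqrt sR(T)$ to the last sum. The other arms contribute at most $sG(s^{-1/2})\E[M_T]$, which is at most $2\rho^2\sqrt sR(T)$ by \eqref{eq:open}.\qed

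\subsection{Proof of Lemma~\ref{lem:lenient}}\label{app:lenient}
Fix an arm $a$, and condition on the randomization of the strategy and on the means and rewards of all other arms. Then $\tau_a(t)$ is a stopping time of the rewards of $a$, and it is either identically zero or takes values in $\{1,\dots,s\}$. Let $\Pr^{a\to x}$ be the law under which arm $a$ has mean $x$ and the other arms are drawn from the reservoir. Averaging \eqref{eq:price} over the conditioning gives
\begin{equation}\label{eq:arm}
\kappa\Pr\nolimits^{a\to x}\{N_a(t)\ge s\}\le\E[\Delta_a\tau_a(t)]\qquad\text{whenever }|x-\mu^*|\le\beps .
\end{equation}
Part (i) follows by integrating \eqref{eq:arm} against $\nu$ over $x\ge\mu^*-\eps$ and summing over $a$.

For part (ii), write $\nu_{\theta+\eps}=(1-w)\nu_\theta+w\nu'$, where $\nu'$ is uniform on $(\theta,\theta+\eps]$ and $w=\eps/(\theta+\eps)\le\eps/\theta$. For large $s$, we have $w\le1/2$. Let $q_k$ and $q'_k$ be the densities of the first $k$ rewards of an arm drawn from $\nu_\theta$ and from $\nu'$, respectively. Let $\Gamma_{a,k}$ be $q_k'/q_k$ evaluated at the rewards of arm $a$, with $\Gamma_{a,0}=1$, and define
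\[
\xi_a=\Gamma_{a,N_a(t)}\Ind{N_a(t)<s}.
\]
Only arms $a\le t$ can be open after round $t$. For $S\subseteq\{1,\dots,t\}$, let $\Pr^S$ draw the arms in $S$ from $\nu'$ and the others from $\nu_\theta$. The likelihood ratio of the observed history, relative to $\Pr_\theta$, is $\prod_{a\in S}\Gamma_{a,N_a(t)}$. Under $\nu_{\theta+\eps}$, the event $D_t\ge\eps$ says that no arm with mean above $\theta$ is screened. Hence,
\begin{equation}\label{eq:product}
\Pr\nolimits_{\theta+\eps}\{D_t\ge\eps\}=\sum_Sw^{|S|}(1-w)^{t-|S|}\Pr\nolimits^S\{N_a(t)<s\ \ \forall a\in S\}=\E_\theta\prod_{a\le t}\big(1+w(\xi_a-1)\big).
\end{equation}

\paragraph{First moments.} By the same change of measure and \eqref{eq:arm},
\[
\sum_{a\le t}\E_\theta[1-\xi_a]=\sum_{a\le t}\Pr\nolimits^{\{a\}}\{N_a(t)\ge s\}\le C_\theta(t)/\kappa .
\]

\paragraph{Second moments.} Let $q_s''$ be the density of $s$ rewards of an arm whose mean is uniform on $[\theta-s^{-1/2},\theta]$. Then $q_s\ge s^{-1/2}q_s''$. The means mixed in $q_s'$ and $q_s''$ differ by at most $2s^{-1/2}$. The joint convexity of $(y,z)\mapsto y^2/z$ and Fact~\ref{fact:lr} thus give
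\[
\E_\theta[\Gamma_{a,s}^2]\le\sqrt s\int\frac{(q_s')^2}{q_s''}\le\sqrt s\max_{\theta-s^{-1/2}\le y\le\theta}e^{4/V(y)}=O(\sqrt s),
\]
uniformly over the compact set. If arm $a$ is not open, then $\xi_a=1$. Otherwise, $(\xi_a-1)^2\le1+\Gamma_{a,\tau_a(t)}^2$. The conditioning used for \eqref{eq:arm} determines whether $a$ is open, and $(\Gamma_{a,k}^2)_k$ is a submartingale in the filtration of the rewards of $a$. By optional stopping and \eqref{eq:open},
\[
\sum_{a\le t}\E_\theta[(\xi_a-1)^2]\le O(\sqrt s)\,\E_\theta[M_t]\le O(\sqrt s)\,R_\theta(t).
\]

Finally, by Jensen's inequality and the bound $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, the right side of \eqref{eq:product} is at least $\exp\big(-w\sum_a\E_\theta[1-\xi_a]-w^2\sum_a\E_\theta[(\xi_a-1)^2]\big)$. Substituting the two moment bounds concludes the proof.\qed

\section{Proof of Proposition~\ref{prop}}\label{app:prop}
Since $\tau\ge1$, the left side of \eqref{eq:price} is always at least $1/(2\rho)$.

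\paragraph{Part (i).} Let $L=\ln s$, $\ell=\ln L$ and $p=P_x\{\tau=s\}$. If $p\le L^{-2}$, the bound $1/(2\rho)$ suffices for large $s$, so assume that $p>L^{-2}$. Define $Q(k)=P_x\{\tau>k\}$, which decreases from $Q(0)=1$ to $Q(s-1)=p$. The idea is that $Q$ is almost constant at most scales, and that at such scales the test cannot reject a slightly worse arm either.

Fix $\eta\in(0,1/2)$. For $\Delta\in J=(Ls^{-1/2},1/L]$, put
\[
\mu=\mu^*-\Delta,\qquad v=\Big\lfloor\frac1{\ell^2\Delta^2}\Big\rfloor,\qquad u=\Big\lfloor\frac{2(1-2\eta)\sigma^2\ell}{\Delta^2}\Big\rfloor .
\]
All estimates below are uniform in $\tau$, $x$ and $\Delta\in J$. For large $s$, we have $1\le v<u<s$ and $x-\mu=(1+o(1))\Delta$. By Fact~\ref{fact:lr}, $|h|=O(\Delta)$, and both $d(x,\mu)$ and $d(\mu,x)$ equal $(1+o(1))\Delta^2/(2\sigma^2)$. Let $W_k$ be the log-likelihood ratio of $P_\mu$ to $P_x$ on the first $k$ rewards. We pass from $P_x$ to $P_\mu$ through the law $\tilde P$, under which the first $v$ rewards have mean $x$ and the rest have mean $\mu$.

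\emph{From $P_x$ to $\tilde P$.} Under $\tilde P$, the variable $W_u-W_v$ is independent of $\{\tau>v\}$, has mean at most $(1-2\eta+o(1))\ell$, and has variance $O(\ell)$. By Chebyshev's inequality, it exceeds $(1-\eta)\ell$ with probability $o(1)$. Since $d\tilde P/dP_x=e^{W_u-W_v}$ on the first $u$ rewards,
\[
\tilde P\{v<\tau\le u\}\le o(1)\,Q(v)+L^{1-\eta}\big(Q(v)-Q(u)\big).
\]
Subtract this from $\tilde P\{\tau>v\}=Q(v)$ and use $1-y\le\ln(1/y)$ to get
\[
\tilde P\{\tau>u\}\ge Q(v)\Big(1-o(1)-L^{1-\eta}\ln\frac{Q(v)}{Q(u)}\Big).
\]
The leading factor $Q(v)$ can be replaced by $p$, because $Q(v)\ge p$ and the left side is nonnegative.

\emph{From $\tilde P$ to $P_\mu$.} Under $\tilde P$, the variable $W_v$ has mean $O(\ell^{-2})$ and is sub-Gaussian with variance proxy $vh^2=O(\ell^{-2})$. Therefore, $\tilde P\{W_v<-\eta\}\le e^{-\Omega(\ell^2)}$, which is $o(p)$ since $p>e^{-2\ell}$. As $dP_\mu/d\tilde P=e^{W_v}$, we obtain $P_\mu\{\tau>u\}\ge e^{-\eta}(\tilde P\{\tau>u\}-o(p))$. With $E_\mu[\tau]\ge(u+1)P_\mu\{\tau>u\}$, this gives
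\begin{equation}\label{eq:scale}
\Delta E_\mu[\tau]\ge\frac{2(1-2\eta)e^{-\eta}\sigma^2\ell\,p}{\Delta}\Big(1-o(1)-L^{1-\eta}\ln\frac{Q(v)}{Q(u)}\Big).
\end{equation}

\emph{Integrating over the gaps.} By Fact~\ref{fact:G}, $\int_JdG(\Delta)/\Delta=(\alpha+o(1))L/2$. For the logarithmic term, write
\[
\ln\frac{Q(v)}{Q(u)}=\sum_{v<k\le u}\ln\frac{Q(k-1)}{Q(k)} .
\]
A given $k$ appears in this sum only if $1/(\ell\sqrt k)<\Delta\le\sqrt{2\ell/k}$. By Fact~\ref{fact:G}, the integral of $dG(\Delta)/\Delta$ over this range is $O(\ln\ell)$. Hence,
\[
L^{1-\eta}\int_J\ln\frac{Q(v)}{Q(u)}\,\frac{dG(\Delta)}\Delta\le L^{1-\eta}\,O(\ln\ell)\ln\frac1p=O(L^{1-\eta}\ell\ln\ell)=o(L).
\]
Integrating \eqref{eq:scale} over $J$ now shows that the left side of \eqref{eq:price} is at least $(1-2\eta)e^{-\eta}(1-o(1))\alpha\sigma^2L\ell\,p$. Since $\eta$ is arbitrary, part (i) follows. The estimates depend on the reservoir only through $\rho$, the convergence of $G(\eps)/\eps$, and a positive lower bound for the Lipschitz function $V$ near $\mu^*$. All three are uniform for $\nu_\theta$ over compact subsets of $(0,1)$.

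\paragraph{Part (ii).} By Wald's identity, $(1-\mu)E_\mu[\tau]$ is the expected number of zeros among the first $\tau$ rewards. Suppose that $\tau=s$ on the all-ones sequence. Then the test sees a zero whenever the first $s$ rewards contain one, so the left side of \eqref{eq:price} is at least $1-\int\mu^s\nu(d\mu)=1-o(1)$. Otherwise, $\tau=s$ requires a zero, so $P_x\{\tau=s\}\le s\beps\le1/(2\rho)$ for large $s$, and \eqref{eq:price} holds with $\kappa=1$.\qed

\section{Proofs of Upper Bounds}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:opt}}
If $U_{a,k}<\mu_a$, then $\hat\mu_{a,k}<\mu_a$ and $k\,d(\hat\mu_{a,k},\mu_a)>f(a+k)$. For $j\ge0$, let $\phi=\phi_{a,j}=f(a+e^j)\ge1$, and cover $[e^j,e^{j+1})$ by $\lceil\phi\rceil$ intervals $[k_0,k_0e^{1/\phi})$ with $k_0\ge e^j$. By Fact~\ref{fact:max}, the index falls below $\mu_a$ in a given interval with probability at most $\exp(-\phi e^{-1/\phi})\le e^{1-\phi}$. We can thus take
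\[
\delta_a=\min\Big\{1,\ 2e\sum_{j\ge0}\phi_{a,j}e^{-\phi_{a,j}}\Big\}.
\]
Each summand decreases to zero as $a\to\infty$, and for $j\ge3$ it is $O(1/(j\ln^2j))$ uniformly in $a$. Dominated convergence gives $\delta_a\to0$.\qed

\subsection{Proof of Lemma~\ref{lem:cost}}
Let $\ell=f(2T)=(1+o(1))\ln\ln T$. For an arm $a$ with gap $\Delta$, put $q=\mu^*-\min\{\Delta/(1+\eta),\bar z\}$. Suppose that a round counted in $(A)$ plays this arm after $k$ earlier plays. Then $U_{a,k}\ge q$ by \eqref{eq:level}, and $a+k\le2T$. Hence,
\[
k=0,\qquad\text{or}\qquad\hat\mu_{a,k}\ge q,\qquad\text{or}\qquad k\,d(\hat\mu_{a,k},q)\le\ell .
\]
Let $\tilde N_a$ be the number of $k\ge0$ that satisfy one of these conditions, and set $Y_a=\Delta_a\tilde N_a\Ind{\Delta_a>T^{-1/2}}$. Rounds with gap at most $T^{-1/2}$ cost at most $\sqrt T$ in total, so it remains to bound $\E[Y_a]$.

Condition on $\Delta_a=\Delta$. Let $g=q-\mu_a\in(0,1]$, $\bar V=\max_{[\mu_a,\mu^*]}V$ and $\zeta=\ell^{-1/3}$. The expected number of $k\ge1$ with $\hat\mu_{a,k}>\mu_a+\zeta g$ is at most $\sum_ke^{-k\zeta^2g^2/2}\le2/(\zeta g)^2$. For all other $k\ge1$, we have $\hat\mu_{a,k}<q$ and $d(\hat\mu_{a,k},q)\ge d(\mu_a+\zeta g,q)\ge(1-\zeta)^2g^2/(2\bar V)$, by Fact~\ref{fact:lr}. Thus, uniformly in $\Delta$,
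\[
\E[\tilde N_a\mid\Delta_a=\Delta]\le1+\frac2{\zeta^2g^2}+\frac{2\bar V\ell}{(1-\zeta)^2g^2}\le\frac{2\ell(\bar V+o(1))}{g^2}.
\]
For $\Delta\in(\bar z\ln T,1/\ln T]$, we have $g\ge\Delta-\bar z=(1-o(1))\Delta$ and $\bar V=\sigma^2+o(1)$. By Fact~\ref{fact:G}, these gaps contribute at most $(1+o(1))\,2\sigma^2\ell\cdot\frac\alpha2\ln T$ to $\E[Y_a]$. On the ranges $(T^{-1/2},\bar z\ln T]$ and $(1/\ln T,1]$, we use $g\ge\eta\Delta/(1+\eta)$. The integral of $dG(\Delta)/\Delta$ over these ranges is $O(\ell)$, so they contribute $O(\ell^2/\eta^2)=o(\Lambda_T)$.\qed

\subsection{Proof of Lemma~\ref{lem:pilot}}
Let $\delta=k^{-2/3}$. Except with probability $2ke^{-k^{2/3}/2}+e^{-k^{1/3}/\rho}$, every empirical mean is within $\delta$ of its true mean, and some pilot arm has gap at most $\delta$. Then $|\hat\mu^*-\mu^*|\le2\delta$, so $V(\hat\mu^*)=\sigma^2+o(1)$. Moreover, $S$ lies between the numbers of pilot arms with gap at most $k^{-1/2}-3\delta$ and at most $k^{-1/2}+3\delta$. Both numbers are binomial with mean $(\alpha+o(1))\sqrt k$. By the Chernoff bound, they deviate from their means by any fixed relative amount with probability $e^{-\Omega(\sqrt k)}$.\qed

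\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}
The Bayesian regret equals $R(T)-T\,\E[\min_{a\le K}\Delta_a]$, and the subtracted term is at most $T\int_0^1e^{-K\eps/\rho}d\eps\le\rho\sqrt T=o(r(T))$. By exchangeability, a $K$-armed strategy is an infinite-armed strategy that opens at most $K$ arms. The lower bound therefore follows from Theorem~\ref{thm:lower}(i).

For the upper bound, run the fixed-horizon version with a target, but always play the largest index once $K$ arms are open. View these arms as the first $K$ of an infinite sequence, and let $Z$ be the smallest gap of an optimistic arm among them, or $1$ if there is none. Then \eqref{eq:level} holds with $Z_t=\max\{\eps_T,Z\}$. As in \eqref{eq:Z}, $\Pr\{Z>\eps\}\le e^{-(1-o(1))K\eps/\rho}$, so $(C)=o(1)$ and $T\,\E[Z]=O(\sqrt T)$. We still have $M_t\le I_t$, so the bound on $(A)$ from the first case of Section~\ref{sec:analysis} is unchanged. The bound on the summands of $(B)$ is unchanged on $\{Z\le\eps_T\}$, and the complement adds at most $(1+\eta)T\,\E[Z]=o(r(T))$.\qed

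\end{document}
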